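# Random Regular Grammars of Any Fixed Density Other Than One Are Exactly Learnable in Polynomial Time from Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an expected case analysis of the inference of nondeterministic regular grammars. The target has $n$ nonterminals and a fixed alphabet. Each production $p\to aq$ is present independently with probability $c/n$, and each production $p\to\varepsilon$ with a fixed probability $\varphi\in(0,1)$. For every fixed $c\ne1$ we prove that, with probability tending to 1, the target language can be identified exactly in polynomial time from membership queries and a bound on $n$. The learner needs neither a sample nor equivalence queries. The result rests on two properties that such targets have with high probability. The minimal deterministic automaton has polynomially many states, and a fixed set of polynomially many test strings separates all of them. The degrees of the polynomials depend on the alphabet size, $c$ and $\varphi$. The density $c=1$ remains open.

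## 1 Introduction

In regular grammar inference, a learner tries to identify the language of an unknown regular grammar with the help of a teacher. Parekh and Honavar [11], following Pao and Carr [10], do so by posing membership queries that eliminate candidates from a lattice of automata, which need not be deterministic. They give only an exponential bound on the number of queries, and they leave the expected case open.

For deterministic targets, much is known. Polynomially many queries suffice given a suitable sample [1], and almost all deterministic automata can be identified without one [13]. For nondeterministic targets, standard cryptographic assumptions rule out even approximate learning in the worst case [4]. This leaves the question whether a *typical* nondeterministic grammar can be learned efficiently.

We show that it can, at every fixed density other than one, in the independent-transition version of the random model of Tabakov and Vardi [12]. Our learner is a simple table method. We do not analyze the lattice search of [11].

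Sections 1.1 and 1.2 give the definitions and the main theorem. Section 2 bounds the size of the minimal deterministic automaton. Section 3 describes the test strings and the learner. Section 4 discusses earlier work and open problems. The proofs are in the Appendix.

### 1.1 Regular Grammars and Finite State Automata

Let $\Sigma$ be an alphabet of $k\ge2$ letters. A regular grammar has nonterminals $Q=\{1,\dots,n\}$, start symbol 1, and productions of the forms $p\to aq$ and $p\to\varepsilon$. We regard it as a nondeterministic automaton (NFA). The production $p\to aq$ is a *transition* from state $p$ to state $q$, and $F$ is the set of states with a production $p\to\varepsilon$. The *row* $(p,a)$ consists of the transitions leaving $p$ with label $a$.

Write $\delta(X,v)$ for the set of states reached from $X\subseteq Q$ by the string $v$. The *run* of $X$ on $v$ is the sequence
$$X_t=\delta(X,v_1\cdots v_t),\qquad 0\le t\le|v|.$$
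It *uses at time $t$* the transitions labelled $v_t$ that leave $X_{t-1}$. A *walk of the run* is a directed walk whose transitions are used at consecutive times. Every state of $X_t$ ends such a walk from time 0.

A set $X$ *accepts* $w$ if $\delta(X,w)$ meets $F$. It is *universal* if it accepts every string, and *reachable* if it equals $\delta(\{1\},u)$ for some $u$. A string *separates* two sets if exactly one of them accepts it, and sets that no string separates are *equivalent*. The states of the minimal deterministic automaton (DFA) are the equivalence classes of reachable sets.

### 1.2 The Grammar Inference Problem

Fix $c>0$ and $0<\varphi<1$. In a *random target*, each of the $kn^2$ possible transitions is present with probability $c/n$, and each state belongs to $F$ with probability $\varphi$. All choices are independent. The *density* $c$ is the mean size of a row. We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$".

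As in the incremental algorithm of [11], the teacher supplies a bound $N\ge n$ and answers membership queries. The learner sees nothing else.

**Theorem 1.** *Fix $k\ge2$, $c>0$ with $c\ne1$, and $0<\varphi<1$. There is a deterministic learner, depending on these constants, that runs in time polynomial in $N$, poses only membership queries, and w.h.p. outputs the minimal DFA of a random target.*

The probability is over the target alone. When the learner succeeds, its output is correct on every string.

## 2 The Deterministic Automaton of a Random Grammar

### 2.1 Explosive States and Thin Runs

Along a fixed string, the descendants of a state behave at first like a branching process with Poisson($c$) offspring. Let $\chi_0$ be its extinction probability. Then $\chi_0=1$ for $c<1$, and $c\chi_0<1$ for every $c\ne1$ [5].

Put $\chi=1$ if $c<1$. If $c>1$, fix $\chi$ with $\chi_0<\chi<1/c$. We use the parameters
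$$\rho=c\chi<1,\qquad \lambda=\ln n,\qquad \theta=\lceil\lambda^2\rceil,\qquad D=3\lfloor\lambda^{1/6}\rfloor,\qquad \ell=\left\lceil\frac{3\lambda}{\ln(1/\rho)}\right\rceil .$$
Thus $\rho^{\ell}\le n^{-3}$, and $\ell\le C_0\lambda$ for a constant $C_0$.

A state $p$ is *explosive* on a string $y$ of length $D$ if $c>1$ and the run of $\{p\}$ on $y$ visits at least $\theta$ distinct states at times $0,\dots,D-1$. A run on $v$ is *thin* if, whenever $t+D\le|v|$, no state of $X_t$ is explosive on $v_{t+1}\cdots v_{t+D}$. For $c<1$ every run is thin. These notions do not depend on $F$.

### 2.2 The Number of States

We show that a run which is not thin ends in a universal set, so all such runs account for one DFA state. In a thin run, each step of a path through new states has expected weight at most $\rho<1$. Consequently only $O(\log n)$ bits of information survive the reading of $\ell$ letters.

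**Theorem 2.** *For fixed $k\ge2$, $c\ne1$ and $0<\varphi<1$, there is a constant $C$ such that w.h.p. the minimal DFA of a random target has at most $n^C$ states.*

The proof is in Appendix A.2.

## 3 An Interactive Algorithm for Grammar Inference

Theorem 2 would suffice if the teacher answered equivalence queries [2]. With membership queries alone, even small DFA can require exponentially many queries [1]. We must therefore show that the learner knows where to look.

### 3.1 Test Strings

Let $E_K(n)$ be the set of strings
$$y_1^{i_1}y_2^{i_2}\cdots y_K^{i_K},\qquad |y_j|\le K\ln n,\quad 0\le i_j\le n^K .$$
For fixed $K$, this set can be listed in time polynomial in $n$.

**Theorem 3.** *For fixed $k\ge2$, $c\ne1$ and $0<\varphi<1$, there is a constant $K$ such that w.h.p. any two inequivalent reachable sets of a random target are separated by a string in $E_K(n)$.*

The proof is in Appendices A.3–A.6. It follows a walk labelled by a shortest separating string. If the walk visits many states, the run passes through many small disjoint sets. Each gives an independent chance of earlier separation, which contradicts minimality. Hence the walk stays within $O(\log n)$ states. We then show that, apart from repeating cycles, it makes only a bounded number of choices.

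### 3.2 The Algorithm

Choose an integer $K\ge C$ large enough for Theorem 3. The *signature* of a string $u$ is the list of the teacher's answers on the strings $uw$, for $w\in E_K(N)$.

**Algorithm:**

1. Create a start state named $\varepsilon$ and obtain its signature.
2. While some state $u$ has no transition on some letter $a$, obtain the signature of $ua$.
   (a) If an existing state has this signature, direct the transition to it.
   (b) Otherwise create a state named $ua$ and direct the transition there. Report failure if there are now more than $N^K$ states.
3. Make a state accepting if its name belongs to the target language, and return the automaton.

**Example.** Take the productions $1\to a1\mid a2\mid b1$ and $2\to\varepsilon$. Here the test $\varepsilon$ already determines the signature.

| String | Set reached (hidden) | In the language? | Action |
|---|---|---|---|
| $\varepsilon$ | $\{1\}$ | no | create state $\varepsilon$ |
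| $a$ | $\{1,2\}$ | yes | create state $a$ |
| $b$ | $\{1\}$ | no | go to state $\varepsilon$ |
| $aa$ | $\{1,2\}$ | yes | go to state $a$ |
| $ab$ | $\{1\}$ | no | go to state $\varepsilon$ |

The output is the minimal DFA for the strings that end in $a$.

### 3.3 Nontrivial Targets

Some random models produce almost only trivial languages. The next claim, proved in Appendix A.7, gives a range of densities where this does not happen.

**Claim 4.** *If $kc\chi_0>1$, every learner that identifies a random target w.h.p. from membership queries must be allowed $\Omega(n^{1/3})$ queries.*

For two letters, the range includes $0.5<c<1.75$. It includes any given $c$ once the alphabet is large enough.

## 4 Summary and Discussion

At every fixed density other than one, a random nondeterministic regular grammar w.h.p. has a DFA of polynomial size, and membership queries find that DFA in polynomial time. The structurally complete sample used in [10, 11] is unnecessary for these targets.

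The closest result is that of Trakhtenbrot and Barzdin [13]. They show that almost all DFA are determined by strings of logarithmic length, and our table algorithm is essentially theirs. What is new is that the method works for nondeterministic targets, where the objects to be separated are sets of states. Random DFA have also been learned from random examples, with state information by Angluin and Chen [3] and with one label per string by Cheng [9].

Yokomori [14] and Bollig et al. [6] learn NFA using both membership and equivalence queries. Their bounds are polynomial in the size of the minimal DFA, which can be exponential in $n$.

Tabakov and Vardi [12] studied sparse random NFA experimentally, with fixed numbers of transitions and accepting states. They found that the size of the minimal DFA depends strongly on the density. Dense random NFA have very small DFA [8]. Carayol et al. [7] prove that adding one transition to a random DFA causes superpolynomial growth with non-negligible probability. Their model has mean row size $1+o(1)$, the value that we exclude. We know of no earlier proof of Theorems 1–3.

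Our proofs use standard facts about branching processes [5], first moment estimates, Chernoff bounds, Menger's theorem, and the copying idea of Ziv and Lempel [15].

Three questions remain. The first is what happens at $c=1$. The second is the true degree of the polynomials: our constants are large, and they grow without bound as $c$ approaches 1. The third is whether one can efficiently recover a grammar with about $n$ nonterminals instead of a DFA.

## A Appendix

Throughout, $n$ is large and $c\ne1$, except that A.7 allows every $c$. Asymptotic notation may depend on all constants already fixed. Connectedness and cycles refer to the underlying undirected multigraph unless we say otherwise.

### A.1 Basic Properties of a Random Target

**Lemma 5.** *There is a constant $\beta>0$, and for each constant $\kappa$ a positive integer $M$, such that w.h.p.:*

*(a) every row has at most $\lambda$ transitions;*

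*(b) no connected subgraph with at most $\beta\lambda$ states has more transitions than states;*

*(c) every connected subgraph with $m\le\kappa\lambda$ states has fewer than $m+M$ transitions.*

**Proof.** A row has at least $j$ transitions with probability at most $c^j/j!$, which gives (a).

For (b) and (c), choose a spanning tree and then the remaining transitions. The expected number of connected subgraphs with $m$ states and $m+j$ transitions is at most
$$\binom nm m^{m-2}(2k)^{m-1}(km^2)^{j+1}(c/n)^{m+j}\le e\,(2ekc)^{m-1}(kcm^2)^{j+1}n^{-j}.$$
Take $j=1$ and $\beta$ small for (b). Take $j=M$ large for (c). □

The *merge number* of a graph is $\sum_q\max(\mathrm{indeg}(q)-1,0)$. It cannot increase on passing to a subgraph. A *merge state* is a state of in-degree at least 2. We need two facts about walks.

**(W1)** In a graph with property (b), at most two walks of a given length $r\le\beta\lambda/4$ lead from one given state to another.

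Indeed, the union of three such walks would have at most one cycle. If that cycle is directed, the endpoints and length determine the walk. Otherwise there are at most two directed paths. By cutting longer walks into pieces, we see that a graph with property (b) and $O(\lambda)$ states has $\lambda^{O(1)}$ walks of length at most $\ell+D$.

**(W2)** If the merge number is at most $b$, then at most $1+rb$ states begin a walk of length $r$ that ends in a given state.

Indeed, a set of $j$ states has at most $j+b$ predecessors.

**Lemma 6.** *W.h.p., whenever $p$ is explosive on $y$, the set $\delta(\{p\},y)$ is universal. Hence every run that is not thin ends in a universal set.*

**Proof.** Let $c>1$ and $c'=(1+c)/2$. Call $(p,x)$ *ripe* if $|x|<D$ and the number of distinct states visited by the run of $\{p\}$ on $x$ first reaches $\theta$ at time $|x|$. We prove that $\delta(\{p\},x)$ then accepts every nonempty string, which implies the lemma.

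Fix $p$, $x$ and $y\in\Sigma^D$. Let $V_t$ count the states visited by time $t$ in the run of $\{p\}$ on $xy$. Expose each row when it is first needed. While fewer than $\theta^4$ states have been seen, the number of new states in a row dominates $\mathrm{Bin}(n-\theta^4,c/n)$. At least $V_t$ rows have been exposed by time $t+1$. By Chernoff's bound, except with probability $e^{-\Omega(\theta)}$,
$$V_{t+1}\ge\min(\theta^4,c'V_t)\quad\text{whenever }V_t\ge\theta .$$

Suppose $(p,x)$ is ripe, and put $\tau=|x|$. Lemma 5(a) gives $V_\tau\le\theta^2$. The least $u$ with $V_{\tau+u}\ge2\theta^3$ is $O(\log\lambda)$, so $u<D$. This has two consequences.

1. Each time $\tau+1,\dots,\tau+u$ brings $\Omega(\theta)$ new states. Except with probability $e^{-\Omega(\theta)}$, each of these sets meets $F$.
2. One of the at most $\theta^2$ states $p'$ of $\delta(\{p\},x)$ visits at least $\theta$ states within $u$ steps. So $(p',x')$ is ripe for a nonempty prefix $x'$ of $y$ with $|x'|\le u$.

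There are $n^{1+o(1)}$ triples $(p,x,y)$, so w.h.p. these statements hold for all of them.

Now use induction on the length of a nonempty string $w$, for all ripe pairs at once. Obtain $y$ by truncating or padding $w$. If $|w|\le u$, apply statement 1. Otherwise write $w=x'w'$ and apply the induction hypothesis to $(p',x')$ and $w'$. □

**Lemma 7.** *Fix $f$ possible transitions, distinct states $p_1,\dots,p_m$, and strings $y_1,\dots,y_m\in\Sigma^D$, with $f,m\le\lambda^2$. The probability that all $f$ transitions are present and that no $p_i$ is explosive on $y_i$ is at most $(c/n)^f\chi^m$.*

**Proof.** For $c<1$ this is immediate. Let $c>1$ and condition on the $f$ transitions. Declare their endpoints and all the $p_i$ to be seen.

For each $i$ in turn, grow a tree from $p_i$ along $y_i$, inspecting only transitions into unseen states. Stop at $\theta$ states or at depth $D-1$. No transition is inspected twice, and only $o(n)$ states are ever seen.

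Given the earlier trees, each offspring count therefore dominates a fixed distribution of bounded support whose extinction probability is less than $\chi$. On survival, that branching process grows exponentially almost surely [5]. Since $D/\log\theta\to\infty$, the tree reaches $\theta$ states with conditional probability at least $1-\chi$. In that event $p_i$ is explosive on $y_i$. □

### A.2 Size of the Minimal Automaton

Let $\mathcal S$ be the family of sets in which thin runs of $\{1\}$ end. It depends only on the transitions.

**Lemma 8.** *There is a constant $C_1$ such that w.h.p. $|\mathcal S|\le n^{C_1}$.*

**Proof.** Choose a constant integer $L$ with $(eL)^{2/L}\le\rho^{-1/6}$. Let $Z$ be the set of states on directed cycles of length at most $L$. Its expected size is $O(1)$, so w.h.p. $|Z|\le\lambda$.

Fix $z\in\Sigma^{\ell+D}$. Call a walk $p_0,\dots,p_\ell$ labelled $z_1\cdots z_\ell$ *thin* if no $p_i$ is explosive on $z_{i+1}\cdots z_{i+D}$.

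Start with $H=\emptyset$. While some thin walk begins with $L$ distinct states outside $H$, take its longest initial segment of distinct states outside $H$, and add these states to $H$. Each chosen segment either is the whole walk or is followed by a transition into the enlarged $H$. When the process ends, every thin walk meets $H\cup Z$ before time $L$.

We bound the expected number of collections of $r$ disjoint segments with $m\le\lambda^2$ states in all. Here $r\le m/L$. Apply Lemma 7 to the whole collection.

* A segment of $j$ states, followed by a transition into one of the $m$ states, contributes the factor $n^j\,m\,(c/n)^j\chi^j=m\rho^j$.
* A whole walk contributes at most $n\rho^\ell\le\rho^{(\ell+1)/2}$.

There are at most $\binom mr$ lists of lengths, and the collection is unordered. So the expectation is at most
$$\binom mr\frac{m^r}{r!}\rho^{m/2}\le(em/r)^{2r}\rho^{m/2}\le\rho^{m/3}.$$
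Each step adds at most $\ell+1$ states, and there are $n^{O(1)}$ strings $z$. Hence, for a large constant $C_2$, w.h.p. the process ends with $|H|\le C_2\lambda$ for every $z$.

Now let the run of any set $X$ on $z$ be thin. All its walks from time 0 to time $\ell$ are thin, so
$$X_\ell=\bigcup_{t<L}\delta\big(X_t\cap(H\cup Z),\,z_{t+1}\cdots z_\ell\big).$$
For each $z$, this leaves at most $2^{L(C_2+1)\lambda}$ possibilities for $\delta(X,z)$. Apply this to the last $\ell+D$ letters of each thin run of $\{1\}$. Shorter runs contribute at most $k^{\ell+D}$ further sets. □

**Proof of Theorem 2.** By Lemma 6, all reachable sets outside $\mathcal S$ are universal. There are therefore at most $|\mathcal S|+1$ equivalence classes. □

### A.3 Templates and Ears

A *$D$-factor* of a string is a substring of length $D$.

**Lemma 9.** *There are at most $k^Jn^{o(1)}$ strings of length $O(\lambda)$ with at most $J$ distinct $D$-factors.*

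**Proof.** Cut the positions into intervals of length $D$. In each interval, find the last position, if any, that ends a repeated occurrence of a $D$-factor. Record that position and the location of an earlier occurrence. This describes the interval up to that position by copying from the left.

Every remaining position either ends a first occurrence or is among the first $D$ positions. Record these at most $J+D$ letters explicitly. The pointers have $\lambda^{O(\lambda/D)}=n^{o(1)}$ possible values. □

Fix $\kappa$, and let $M$ be as in Lemma 5. A walk traces a labelled graph. Name its states in order of first visit, and list its transitions in order of first use. The result is a *$\kappa$-template* if it has $m\le\kappa\lambda$ states, fewer than $m+M$ transitions, and property (b) of Lemma 5. W.h.p. every walk of the target that visits at most $\kappa\lambda$ states traces a $\kappa$-template.

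The *trace* of a template is the string of labels in the listed order. A time of the walk is *fresh* if the walk then uses a transition for the first time.

At most $M$ fresh times lead to a previously visited state, and only these can be followed by a time that is not fresh. So the fresh times form at most $M+1$ intervals, called *stretches*. For the same reason, a template is determined by its trace and $O(M)$ numbers of size $O(\lambda)$. There are thus at most $n^{\kappa\ln k+o(1)}$ templates.

An *ear system* for a template is a sequence of at most $\lambda^{7/8}$ walks in the target, called *ears*. An ear $p_0,\dots,p_j$ has length $1\le j\le\ell$. It comes with a string $y$ of length $j+D$ that labels a walk in the template, and it must satisfy the following conditions.

1. Its label is $y_1\cdots y_j$, and for $0<i<j$ the state $p_i$ is not explosive on $y_{i+1}\cdots y_{i+D}$.
2. The states $p_1,\dots,p_j$ are distinct. Earlier ears contain neither its last transition nor any of $p_1,\dots,p_{j-1}$.
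3. The state $p_0$ lies in an earlier ear or among $p_1,\dots,p_j$. This may fail only if $j=\ell$, and the ear is then *free*.

An ear is *closing* if $p_j$ lies in an earlier ear. The transitions of an ear system are distinct, and its merge number is at most its number of closing ears.

In a run on $v$, the times $\ell\le t\le|v|-D$ are called *inner*.

**Lemma 10.** *Fix $\kappa$, an integer $b\ge1$, and a set $\mathcal C$ of at most $n^b$ $\kappa$-templates that does not depend on the target. W.h.p. the following hold for every thin run on a string, of any length, that labels a walk in a template of $\mathcal C$.*

*(a) The transitions used at inner times form a graph of merge number at most $b$.*

*(b) Any collection of at most $\lambda^{6/7}$ walks of the run, using only inner times, is contained in an ear system with at most $b\ell$ transitions.*

**Proof.** We first count ear systems for one template, using Lemma 7.

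An ear has $\lambda^{O(1)}$ choices of length and string, by (W1). Its transitions and interior states contribute
$$n^{j-1}(c/n)^j\chi^{j-1}=\rho^j/(\chi n).$$
Its last state has at most $\lambda^2$ choices if the ear is closing, and at most $n$ otherwise. Its first state has at most $\lambda^2$ choices unless the ear is free, when it has at most $n\le\rho^{-j/3}$.

Since $\lambda^{O(\lambda^{7/8})}=n^{o(1)}$, the expected number of systems with $f$ transitions and $g$ closing ears is at most
$$n^{o(1)}\rho^{2f/3}n^{-g}.$$
By a union bound over $\mathcal C$, w.h.p. all systems have $g\le b$ and $f\le b\ell$.

Now take a run as in the statement. A transition used at an inner time, and missing from an ear system, can be made the last transition of a new ear. To do so, follow a walk of the run backwards from it. Stop on meeting the system, on repeating a state, or after $\ell$ transitions. Thinness gives condition 1.

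For (a), a merge number above $b$ is witnessed by at most $2(b+1)$ transitions. Including them in this way would produce more than $b$ closing ears.

For (b), treat the walks in turn. While the current walk has a missing transition, add an ear ending in its last missing transition. Only the first ear added for each walk can fail to be closing. The process therefore ends after at most $\lambda^{6/7}+b$ ears. □

### A.4 Long Walks Yield Many Small Sets

**Lemma 11.** *There are constants $s,\eta,\kappa_0>0$, depending only on $k$ and $c$, with the following property. For each constant $\kappa\ge\kappa_0$, w.h.p. every thin run that has a walk from time 0 through at least $\kappa\lambda$ distinct states has at least $\eta\kappa\lambda$ times whose sets are pairwise disjoint and of size at most $s$.*

**Proof.** Cut the input string $v$ when the walk $W$ has visited $\lfloor\kappa\lambda\rfloor$ states. Then $W$ traces a $\kappa$-template. Put $b=\lceil\kappa\ln k\rceil+1$. Lemma 10 applies with this $b$ to the set of all $\kappa$-templates. Put $\alpha=1/(2C_0\ln k)$.

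**Step 1: the trace has at least $\alpha\kappa\lambda$ distinct $D$-factors.**

By Lemma 9, at most $n^{b_0}$ templates have fewer, where $b_0=\lceil\alpha\kappa\ln k\rceil+1$. If our template were among them, Lemma 10(b), applied with $b_0$ to the inner part of $W$, would give
$$\kappa\lambda-\ell-o(\lambda)\le b_0\ell\le\kappa\lambda/2+2C_0\lambda .$$
This is false for $\kappa>6C_0$.

Call a fresh time *novel* if its position in the trace ends the first occurrence of a $D$-factor. There are at least $\alpha\kappa\lambda$ novel times.

**Step 2: many sets of the run are disjoint.**

Cut each stretch into *blocks* of $B=\lfloor\lambda^{1/3}\rfloor$ times. Discard incomplete blocks, the first two blocks of each stretch, and blocks with a time below $2\ell$ or above $|v|-D$. This loses at most $2\ell+O(B)$ times. The *tail* of a remaining block starts at its first novel time, and is empty if there is none.

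For each time in a tail, consider the substring of $v$ of length $2B$ that ends there. It lies within a stretch and contains a first occurrence of a $D$-factor in the trace. So these substrings are pairwise distinct.

Let $G$ be the graph of Lemma 10(a). It has at most $b$ merge states. Call a time $t$ in a tail *marked* if $X_t$ contains one. The substring of length $2B$ ending at a marked time labels a walk of $G$ into a merge state. By (W1) and (W2) there are $O(B)$ such walks, and hence $O(B)$ marked times. Discard their blocks, losing $O(B^2)=o(\lambda)$ times.

Cut the remaining tails into *slots* of $D$ times, dropping incomplete ones. A slot is *good* if at least three slots precede it in its tail and the slot just before it contains a novel time. In each tail, all but $4D$ novel times lie in a slot just before a good one. For $\kappa_0$ large, the good slots therefore contain at least
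$$\alpha\kappa\lambda-2\ell-o(\lambda)\ge\alpha\kappa\lambda/2$$
times.

We claim that the sets $X_t$ at these times are pairwise disjoint. Suppose $q\in X_t\cap X_{t'}$ with $t<t'$. Follow walks of the run back from $q$ for $3D$ steps, starting at each of the two times. Neither walk meets a merge state, so they coincide.

Thus the substrings of length $3D$ ending at $t$ and at $t'$ are equal, and both lie within stretches. But the later one contains the $D$-factor ending at a novel time in the preceding slot. That factor then has an earlier occurrence in the trace, a contradiction.

**Step 3: few states generate these sets.**

Consider a good slot with times $a,\dots,a+D-1$. For each state at a time after $a$ in the slot, choose one predecessor in the run. This gives a forest rooted in $X_a$. Let $R$ be the set of roots whose trees reach time $a+D/3$, and put
$$Y_t=\delta(R,v_{a+1}\cdots v_t).$$
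Then $R\ne\emptyset$ and $Y_t\subseteq X_t$, with equality for $t\ge a+D/3$.

Each of these roots begins a path of length $D/3$ in its tree. By Step 2, the paths from all good slots are disjoint. Their total number $r$ is at most $3b\ell/D$. Otherwise $\lfloor3b\ell/D\rfloor+1=O(\lambda^{5/6})$ of them would contradict Lemma 10(b). By the same lemma, all $r$ roots lie in an ear system with $f\le b\ell$ transitions.

Choose a stopping time $\sigma\in[a+2D/3,\,a+D-1]$ for each good slot. For $c<1$ any choice will do. For $c>1$ we require
$$|Y_\sigma|\le\frac{c-1}2\sum_{a\le t<\sigma}|Y_t|. \tag{1}$$
Such a time exists. Otherwise the sum would grow by a factor $(1+c)/2$ at each of $D/3$ steps and would exceed $|R|\theta$. Since the $Y_t$ are disjoint, some root would be explosive. Thinness also gives $|Y_t|\le r\theta\le\lambda^3$ when $c>1$.

**Step 4: the sets are small on average.**

Let $V$ be the sum of $|Y_t|$ over all good slots and all $a\le t<\sigma$. We show that w.h.p. $V\le C_3b\ell$, where $C_3$ depends only on $c$.

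A *description* lists a template, a possible ear system with at most $b\ell$ transitions, and the roots, string and stopping time of each slot. It has at most $3b\ell/D$ roots, all in the ear system, and at least one per slot. Given the template and the ears, the other data have $n^{o(1)}$ possible values.

Count ears as in Lemma 10, without the factors $\chi$. At most $b$ ears are free. So the expected number of descriptions whose ear transitions are present is at most
$$n^{2b+o(1)}(1+c)^{b\ell}\le e^{C_4b\ell},$$
where $C_4$ depends only on $c$.

Fix a description and condition on its ear transitions. Compute the sets $Y_t$ by exposing rows one at a time. Abort if a state is about to be used twice or, for $c>1$, if some $Y_t$ exceeds $\lambda^3$ states. The description obtained in Step 3 does not abort, and it exposes exactly $V$ distinct rows.

* If $c<1$, these rows contain at least $V-r$ transitions, of which at least $V-r-f$ are not ear transitions. For $V\ge C_3b\ell$ and $C_3$ large, this is at least $(1+c)V/2$. But each row contributes a number dominated by $\mathrm{Bin}(n,c/n)$.
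* If $c>1$, then by (1) these rows add at most $(1+c)V/2$ states to the sets $Y_{t+1}$. But each row adds a number that dominates $\mathrm{Bin}(n-\lceil\lambda^3\rceil,c/n)$.

In either case, Chernoff's bound gives probability at most $e^{-\gamma V}$ for each value $V\ge C_3b\ell$, with $\gamma>0$ depending only on $c$. Taking $C_3$ large enough that $\gamma C_3>2C_4$ proves the bound for all descriptions at once.

The middle thirds of the good slots contain at least $\alpha\kappa\lambda/6$ times, and $X_t=Y_t$ at each of them. Their sets have total size at most $C_3b\ell\le C_5\kappa\lambda$, with $C_5$ independent of $\kappa\ge1$. So at least half of these sets have size at most $s=12C_5/\alpha$. Take $\eta=\alpha/12$. □

### A.5 Walks Through Few States

**Lemma 12.** *For each constant $\kappa$ there is a constant $P$ such that w.h.p. the following holds. Suppose that*

* *the run of $S\cup T$ on $v$ is thin;*
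* *the pairs $(S_t,T_t)$, for $0\le t\le|v|$, are distinct;*
* *the run has a walk from time 0 to time $|v|$ through at most $\kappa\lambda$ states.*

*Then $v$ is a product of at most $P$ powers of strings of length at most $P\lambda$.*

**Proof.** We may assume $|v|>\ell+D$. The walk traces a $\kappa$-template, so Lemma 10 applies with $b=\lceil\kappa\ln k\rceil+1$. Let $W$ be the part of the walk that uses inner times. It suffices to factor the label of $W$.

In the graph traced by $W$, call a state a *junction* if it is an end of $W$, or if its in-degree or out-degree differs from 1. The junctions cut the graph into directed paths, possibly closed, which we call *chains*. By Lemma 5(c), there are at most $2M+2$ junctions and $h=3M+2$ chains. The walk $W$ is a concatenation of whole chains.

Put $\nu=1/(2h\ln k)$. A chain is *rich* if its label has at least $\nu\lambda$ distinct $D$-factors, and *poor* otherwise.

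**Step 1: every connected union of poor chains has at most one cycle.**

A counterexample has $m$ states and $f\ge m+1$ transitions, with $f=O(\lambda)$. Describe it by its unlabelled shape, the labels of its chains, and the $D$ letters that follow one traversal of each chain. By Lemma 9, there are at most
$$k^{h\nu\lambda}n^{o(1)}=n^{1/2+o(1)}$$
descriptions.

At least $f-h$ states are interior to chains, and each is non-explosive on a string given by the description. By Lemma 7, each description has at most
$$n^m(c/n)^f\chi^{f-h}=O(1/n)$$
occurrences in expectation. So w.h.p. there is no counterexample.

It follows that every maximal part of $W$ made of poor chains has a label $xy^ix'$, with $|x|,|y|,|x'|\le\kappa\lambda$.

**Step 2: each rich chain is traversed a bounded number of times.**

Let $y$ be its label, and let $X_t=S_t\cup T_t$. Form a layered graph with a node $(q,i)$, for $0\le i\le|y|$, whenever $q\in X_{t+i}$ and a traversal starts at time $t$. Join layer $i$ to layer $i+1$ by the transitions labelled $y_{i+1}$. Every path from the first layer to the last is a walk of the run at inner times.

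Let $J=\lfloor2bC_0/\nu\rfloor+1$. Suppose there are $J$ such paths with no common node, and let $\Gamma$ be the union of the corresponding walks in the target. By Lemma 10, $\Gamma$ has at most $b\ell$ transitions and merge number at most $b$. At most $J$ of its states have out-degree 0, so its reversal has merge number at most $b+J$.

Apply (W1) and (W2) in both directions. They show that $O(D^3)=o(\lambda)$ walks of length $D$ in $\Gamma$ meet a merge state. Hence at least $\nu\lambda/2$ distinct $D$-factors of $y$ label no such walk.

For each of these factors, choose a position of $y$ where it ends. The $J$ paths occupy $J$ distinct states at that position. Each of these states ends only one walk of length $D$ in $\Gamma$, so different factors give different states. Therefore $\Gamma$ has at least $J\nu\lambda/2>b\ell$ transitions, a contradiction.

By Menger's theorem, some set of fewer than $J$ nodes meets every path from the first layer to the last. For a traversal starting at time $t$, the set $\delta(S_t,y)$ is the union of the sets $\delta(\{q\},y_{i+1}\cdots y_{|y|})$ over those nodes $(q,i)$ of this cut with $q\in S_{t+i}$. The same holds for $T_t$.

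So at most $4^J$ pairs can occur at the ends of traversals. Since pairs do not repeat, there are at most $4^J$ traversals.

Thus $W$ consists of at most $h4^J$ traversals of rich chains and at most $h4^J+1$ parts with labels $xy^ix'$. This gives the required product. □

### A.6 Correctness of the Algorithm

**Proof of Theorem 3.** Take $s$ and $\eta$ from Lemma 11. Choose $\kappa\ge\kappa_0$ with
$$\varphi(1-\varphi)^s\eta\kappa\ge2C_1+1.$$

For the runs of $S$ and $T$ on a string, call a time $t$ a *trial* if $S_t\ne T_t$ and $|S_t\cup T_t|\le s$. Call the string *ample* for $(S,T)$ if it has at least $\eta\kappa\lambda$ trials whose sets $S_t\cup T_t$ are pairwise disjoint.

Condition on the transitions. For each pair $S,T\in\mathcal S\cup\{\emptyset\}$ that has an ample string, fix a shortest one and its disjoint trials. These choices do not depend on $F$. At each trial, each of the following events has probability at least $\varphi(1-\varphi)^s$:

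* $F$ meets exactly one of $S_t$ and $T_t$;
* $F$ meets neither.

Different trials are independent, and there are $O(n^{2C_1})$ pairs. So w.h.p., for every pair, each of the two events occurs at some chosen trial. This has the following consequences for $S,T\in\mathcal S$.

**(A)** No proper prefix of a shortest string separating $S$ and $T$ is ample for $(S,T)$.

**(B)** No proper prefix of a shortest string rejected by $T$ is ample for $(\emptyset,T)$.

Let $v$ be a prefix as in (A) or (B), with $S=\emptyset$ in case (B). Suppose the run of $S\cup T$ on $v$ is thin. We have $S_t\ne T_t$ at all times, and by minimality no pair $(S_t,T_t)$ repeats. In particular, the run has a walk from time 0 to time $|v|$.

Since $v$ is not ample, Lemma 11 shows that this walk visits fewer than $\kappa\lambda$ states. By Lemma 12, $v$ is a product of at most $P$ powers of strings of length at most $P\lambda$.

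Now let $w$ be a shortest string separating two reachable sets. Name them $S$ and $T$ so that $T$ rejects $w$. No $T_t$ is universal. By Lemma 6, the run of $T$ on $w$ is thin and every $T_t$ lies in $\mathcal S$.

Let $\tau$ be the first time at which $S_\tau$ is universal, or $\tau=|w|$ if there is none.

* If $\tau>0$, then $S\in\mathcal S$, and $w_1\cdots w_{\tau-1}$ is a prefix as in (A) with a thin run.
* If $\tau<|w|$, then $w_{\tau+1}\cdots w_{|w|}$ is a shortest string rejected by $T_\tau$. Without its last letter, it is a prefix as in (B) with a thin run.

Hence $w$ is a product of at most $2P+2$ powers of strings of length at most $P\lambda$. A shortest separating string is shorter than the number of states of the minimal DFA, so all exponents are at most $n^C$. Any integer $K\ge\max(2P+2,C)$ will do. □

**Proof of Theorem 1.** We have $E_K(n)\subseteq E_K(N)$. By Theorem 3, w.h.p. two strings have the same signature exactly when they lead to equivalent sets. The algorithm then builds the minimal DFA, and by Theorem 2 it does not report failure. On every target it obtains $O(kN^K)$ signatures, each using polynomially many queries of polynomial length. □

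### A.7 The Lower Bound on Queries

**Proof of Claim 4.** Let $g(x)=e^{c(x-1)}$, and let $g_i$ be its $i$th iterate. The probability that a Poisson($c$) branching process has exactly one member in generation $t$ is
$$\pi_t=g_t'(0)=\prod_{i<t}g'(g_i(0)).$$
Since $g_i(0)\to\chi_0$, we have $\pi_t^{1/t}\to c\chi_0$. Fix $t$ with $k^t\pi_t>1$.

Consider the random tree in which each node has an independent Poisson($c$) number of children for each letter. Call $q$ an *heir* of $p$ if some string of length $t$ leads from $p$ to exactly $\{q\}$. Heirs form a branching process of mean $k^t\pi_t>1$, which survives with positive probability.

Explore this process from state 1 of the target until it dies or $\lceil n^{1/3}\rceil$ heirs have been found. W.h.p. this exposes $O(n^{1/3})$ states and meets none twice. It can therefore be coupled with the exploration of the tree with error $o(1)$. So, with probability bounded away from zero, $\lceil n^{1/3}\rceil$ strings lead from $\{1\}$ to distinct singletons.

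Given such transitions, the memberships of these strings are independent bits with mean $\varphi$. Any fixed hypothesis is correct with probability at most $\max(\varphi,1-\varphi)^{n^{1/3}}$. Once its random choices are fixed, a learner with $j$ queries has at most $2^j$ possible outputs. Success w.h.p. therefore requires $j=\Omega(n^{1/3})$. □
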